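# Shilling Need Not Pay: Shill-Proof Learning to Bid at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder in repeated first-price auctions can cut its regret from order $T^{2/3}$ to order $\sqrt T$ by reading the winning bids that the auctioneer reports. Doing so invites the auctioneer to inflate the reports with shill bids. We show that the bidder can keep the fast rate and remove this incentive entirely. We construct a learner with regret $\widetilde O(\sqrt T)$ under honest reports, for arbitrary values and any distribution of i.i.d. competing bids, such that inflating reports never raises any of its bids. This holds on every sample path, so honesty maximizes revenue even for an auctioneer who knows the future and the learner's random seed. We also determine the cost of the guarantee. For $\sqrt T\le H\le T^{2/3}$, the best worst-case regret of a shill-proof learner with honest regret $\widetilde O(H)$ is $\widetilde\Theta(T/\sqrt H)$. For i.i.d. values we obtain a trilemma: any two of optimal honest regret, optimal worst-case regret and shill-proofness can be achieved, but not all three. Finally, if the auctioneer may also understate the winning bid, every learner with honest regret $o(T^{2/3})$ can be exploited for linear revenue.

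## 1. Introduction

A bidder in repeated first-price auctions has two sources of information. It knows whether it won, which cannot be falsified. After a loss it is also told the winning bid, and for this it has only the auctioneer's word. The second source is valuable. Up to logarithms, the optimal regret over $T$ rounds is $T^{2/3}$ without it (Balseiro et al., 2019) and $\sqrt T$ with it (Han et al., 2020).

Foscari, Tullii and Perchet (2026) observed that it is also a liability. In their max-shilling model, allocations and payments are honest, but a losing bidder is shown the larger of the real winning bid and a fake one. They prove that a bidder who believes such reports is pushed toward higher bids. They also design a learner that corrects for an independent shill of known distribution.

A cheating auctioneer is unlikely to publish that distribution, and can adapt its shills to the bids it sees. We therefore ask about the incentive itself. *Can a bidder learn from the reports at the optimal rate while leaving the auctioneer nothing to gain by shilling?*

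There is reason to doubt it. Reports help only if they move the bids, and stronger apparent competition normally calls for higher bids. Regret bounds do not settle the question either. When two distant bids are nearly tied, a slight distortion can change revenue by a constant per round while barely affecting regret.

Nevertheless, the answer is yes. Our learner reads a report only as proof that the real bid lay in a certain interval, and it raises its bid only when such proofs justify doing so.

### 1.1. Contributions

Call a learner *shill-proof* if raising shill bids never raises any of its own bids. We assume nothing about the shape of the competing-bid distribution, and the shill need not be known, stationary or independent of the bids.

1. We give a shill-proof learner with honest regret $\widetilde O(\sqrt T)$ for every sequence of values (Theorem 1). Up to logarithms, this is the optimal rate for a bidder who trusts the auctioneer completely.

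2. We find the optimal protection against an auctioneer who shills anyway. A shill-proof learner can have honest regret $\widetilde O(H)$ and worst-case regret $\widetilde O(T/\sqrt H)$ (Theorem 1). No learner does better, even if it concedes a revenue gain of $H^{3/2}$ (Theorem 3).

3. We show that this trade-off is caused by the incentive requirement. Without it, and with i.i.d. values, one learner has regret $\widetilde O(\sqrt T+\min\{C,T^{2/3}\})$, where $C$ is the unknown expected number of falsified reports (Theorem 2).

4. We show that the main result depends on shills being one-sided. If reports can also be lowered, honest regret $o(T^{2/3})$ implies a revenue gain of $\Omega(T)$ (Theorem 4).

### 1.2. Related work

The closest work is Foscari et al. (2026), whose feedback model we use. For an independent shill of known distribution, under shape and regularity conditions and with one active bid region, they obtain regret $\widetilde O(\min\{T^{2/3},\sqrt T\gamma^{-1/4}\})$, where $\gamma$ is the probability of a low shill. Against such a shill their rate can be better than ours. They leave richer shilling models open and do not bound the auctioneer's gain. With honest reports, Han et al. (2020) prove the rate $\widetilde\Theta(\sqrt T)$ for arbitrary values. We borrow their idea of estimating a distribution interval by interval with different sample sizes.

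Akbarpour and Li (2020) and Komo et al. (2024) ask which auction formats remove the seller's incentive to cheat. We take the word *shill-proof* from the latter, but apply it to a bidder's learning rule. Wang et al. (2023) study learning against manipulated payments. Work on strategically robust bidding (Braverman et al., 2018; Kumar et al., 2024; Zhao, 2026; Cai et al., 2026) lets the seller choose reserves or mechanisms and compares revenue with Myerson's benchmark. There the feedback is truthful.

Monotone learning rules also appear in truthful bandit mechanisms (Devanur and Kakade, 2009; Babaioff et al., 2014), where monotonicity is in an agent's declared value. Reserving rounds in advance and discarding other observations is a device from the ex-post monotone rule of Babaioff et al. (2015). Our random thresholds resemble those of replicable learning (Impagliazzo et al., 2022), and adaptive partitions of contexts are standard (Slivkins, 2014). The lower bounds use hidden-cell instances in the style of Kleinberg and Leighton (2003). Lattimore (2015) proves other trade-offs between regret guarantees.

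### 1.3. Technical challenges

The first difficulty is that reports prove only lower bounds on probabilities. To rule out a low bid, the learner must prove that enough mass lies just above it, and this requires bidding there. It cannot afford a full sample at every bid. We instead compare two bids through a chain of logarithmically many intermediate bids, called anchors. Short links are numerous but need few samples, while long links are few.

The second difficulty is that anchors must be nearly optimal, so they depend on the data. A shill could then steer the learner to a higher anchor, or to a luckier sample. We choose anchors so that the shilled execution either makes exactly the honest choice or bids no higher than the lowest bid still under consideration in the honest execution.

The third difficulty is that sharing reports between values could break this comparison. We never share them between groups of values. Convexity of the optimal utility shows that the separate learning problems are cheap in total.

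**Notation.** The horizon $T\ge2$ is known, and $\widetilde O$ hides powers of $\log T$. Let $K$ be the least power of two with $K\ge2T$, and set
$$\mathcal X=\{0,1/K,\dots,(K-1)/K\},\qquad L=22\log_2(2K).$$

## 2. Model Setting

Values $v_1,\dots,v_T\in[0,1]$ are fixed in advance. Competing bids $b_1,\dots,b_T\in[0,1]$ are i.i.d. with an arbitrary unknown distribution function $F$. Round $t$ proceeds as follows.

1. The learner sees $v_t$ and bids $p_t\in[0,1]$.
2. The auctioneer chooses a shill bid $s_t\in[0,1]$. It may use $F$, the past, and $v_t,b_t,p_t$.
3. If $p_t\ge b_t$, the learner wins and earns $v_t-p_t$. Otherwise it earns nothing and sees the report $o_t=\max\{b_t,s_t\}$.

With $u(v,p)=(v-p)F(p)$, the regret and the revenue are
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_pu(v_t,p)-u(v_t,p_t)\Big),\qquad \mathrm{Rev}=\sum_{t=1}^T\max\{p_t,b_t\}.$$
Reports are *honest* if $s_t\equiv0$. A learner's *honest regret* is the supremum of $R_T$ over values and $F$ under honest reports. Its *worst-case regret* also takes the supremum over shilling strategies. The *gain* of a strategy is its expected revenue minus the expected revenue of honest reporting on the same instance.

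**Definition.** A learner is *shill-proof* if the following holds for every random seed and all sequences $(v_t)$ and $(b_t)$. Whenever $s_t\le s_t'$ for all $t$, the resulting bids satisfy $p_t'\le p_t$ for all $t$.

Against such a learner, honest reporting maximizes the revenue of every round on every sample path. The conclusion does not depend on what the auctioneer knows or how it discounts the future.

### 2.1. What a shilled report proves

Call an average $\bar Z$ of $n$ variables, with mean $\mu$, *accurate* if $|\sqrt{\bar Z}-\sqrt\mu|\le\sqrt{L/n}$. Define
$$\mathrm{lo}_n(a)=\big(\sqrt a-\sqrt{L/n}\big)_+^2,\qquad \mathrm{up}_n(a)=\big(\sqrt a+\sqrt{L/n}\big)^2 .$$
The function $\mathrm{lo}_n$ is nondecreasing and 1-Lipschitz.

**Lemma 1.** *An average of independent $[0,1]$-valued variables is accurate with probability at least $1-2e^{-L}$. An accurate average satisfies*
$$\mu-4\sqrt{\mu L/n}\le \mathrm{lo}_n(\bar Z)\le\mu\le \mathrm{up}_n(\bar Z)\le\mu+4\sqrt{\mu L/n}+4L/n .$$

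For $x<x'<v$, the benefit of raising the bid from $x$ to $x'$ is
$$u(v,x')-u(v,x)=A^+-A^-,\qquad A^+=(v-x')\big(F(x')-F(x)\big),\quad A^-=(x'-x)F(x).\tag{1}$$
Wins at $x$ measure $A^-$. A loss at $x$ with $o_t\le x'$ proves that $x<b_t\le x'$, which gives a lower bound on $A^+$. Accordingly, for a block $B$ of $n$ rounds played at $x$, define the *score*
$$\sigma_B(x,x')=(v-x')\,\mathrm{lo}_n\!\Big(\frac{\#\{t\in B:b_t>x,\ o_t\le x'\}}n\Big)-(x'-x)\,\mathrm{up}_n\!\Big(\frac{\#\{t\in B:b_t\le x\}}n\Big).$$
Call $B$ *accurate* if the frequencies in $B$ of the events $\{b_t\le y\}$ and $\{y<b_t\le y'\}$ are accurate for all $y,y'\in\mathcal X$.

**Lemma 2.** *The score is nonincreasing in every shill bid. If $B$ is accurate and $x,x'\in\mathcal X$, then $\sigma_B(x,x')\le A^+-A^-$. If the reports are also honest, then*
$$\sigma_B(x,x')\ge A^+-A^--4\sqrt{A^+L/n}-4\sqrt{A^-L/n}-4L/n .$$

Both lemmas are proved in Appendix A.

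## 3. Upper bound

### 3.1. From arbitrary values to a single value

A *cell* is a dyadic interval of values $[v,v+h)$, closed on the right if $v+h=1$. Its *capacity* is $\lceil\sqrt T\rceil/h$. Round $t$ is assigned to the widest cell that contains $v_t$ and has received fewer rounds than its capacity. Within a cell, the learner acts as if its value were the left endpoint $v$.

For real $w$ let $U(w)=\max_{x\in\mathcal X}u(w,x)$. For a given cell, define
$$\mathrm{gap}(x)=U(v)-u(v,x),\qquad \omega=\frac{U(v+h)-2U(v)+U(v-h)}h .$$
The number $\omega\ge0$ measures how much the optimal winning probability varies near $v$.

**Lemma 3.**

(a) *A bid $x\in\mathcal X$ placed in a cell has regret at most $2\,\mathrm{gap}(x)+h\omega+1/K$ for the true value.*

(b) *If $x,x^*\in\mathcal X$ and $\mathrm{gap}(x^*)=0$, then $|F(x)-F(x^*)|\le\omega+\mathrm{gap}(x)/h$.*

(c) *Every cell that receives a round has $h\ge1/K$. The sum of $1/h$ over these cells is $O(L\sqrt T)$, and so is the sum of $h\omega$ over all rounds.*

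See Appendix C.1 for the proof.

### 3.2. Overview of the algorithm

The only part of the learner that reads reports is a procedure called **Ascend**. It receives:

- bids $x_i\in\mathcal X\cap[0,v)$, increasing in an index $i$ from a finite set $\mathcal I\subset\mathbb Z$;
- a *window* $W$ of $M=2^m$ consecutive integers that meets $\mathcal I$, where $m<L$;
- an accuracy $\varepsilon\in(0,1]$.

Indices below range over $G=\mathcal I\cap W$.

The procedure keeps a list of *recorded* blocks, initially empty. For $i<j$, the weight of the edge $(i,j)$ is the maximum of $-1$ and the scores $\sigma_B(x_i,x_j)$ of the blocks recorded at $x_i$. Let $D(i,j)$ be the largest total weight of an increasing path from $i$ to $j$, with $D(i,i)=0$. Define
$$\underline\Delta(j)=\max_{k\ge j}D(j,k),\qquad \ell=\min\{j:\underline\Delta(j)=0\},\qquad \overline\Delta(j)=\max_{\ell\le i\le j}\big(-D(i,j)\big)\quad(j\ge\ell).$$
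The *floor* $\ell$ is the lowest index not yet shown to be worse than a higher one. It exists because $\underline\Delta(\max G)=0$, and it can only rise as blocks are recorded. For $\ell\le j\le k$ we have $D(\ell,j)+D(j,k)\le D(\ell,k)\le0$. Hence, for any data whatsoever,
$$\overline\Delta(\ell)=0,\qquad \underline\Delta(j)\le\overline\Delta(j)\quad\text{for all } j\ge\ell.\tag{2}$$

A *dyadic interval of scale $d$* is a set $\{a2^d,\dots,(a+1)2^d-1\}$ with $a\in\mathbb Z$.

> **Algorithm 1 (Ascend).** For $\theta=40L^2,\,20L^2,\,10L^2,\dots$, as long as $\theta\ge\varepsilon$, run the following *stage*.
>
> 1. For each $d=0,\dots,m$, list the dyadic intervals $I$ of scale $d$ with $\max I\in W$, in increasing order of $\max I \bmod M$. Give each interval $L$ consecutive blocks of $N_d=\lceil10^6L^92^d/\theta\rceil$ rounds.
> 2. Each block has its own independent thresholds $\tau_1,\dots,\tau_d$, drawn in advance, with $\tau_r$ uniform on $[4Lr\theta,4L(r+1)\theta]$. At the start of the block, perform a *descent* from $J=I$. For $r=1,\dots,d$, let $J^+$ be the set of $j\in G$ in the right half of $J$ with $j\ge\ell$.
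>    - If $\overline\Delta(j)\le\tau_r$ for some $j\in J^+$, replace $J$ by its right half.
>    - If $\underline\Delta(j)>\tau_r$ for all $j\in J^+$, replace $J$ by its left half.
>    - If neither holds, abort.
> 3. If the descent ends at $\{a\}$ with $a\in G$, $a\ge\ell$ and $\overline\Delta(a)\le4L^2\theta$, bid $x_a$ throughout the block and record it with *anchor* $a$. Otherwise bid $x_\ell$ throughout and discard the feedback.
> 4. Recompute $D$, $\ell$, $\underline\Delta$ and $\overline\Delta$ only at the end of the stage.
>
> After the last stage, return $x_\ell$.

By (2), the two moves in step 2 exclude each other. A stage lasts between $2/\theta$ and $O(L^{11}M/\theta)$ rounds, and a call lasts between $1/\varepsilon$ and $O(L^{11}M/\varepsilon)$ rounds. These lengths depend neither on the feedback nor on the position of $W$. The ordering in step 1 ensures that an interval listed under two different windows receives the same rounds under both.

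**Lemma 4 (Monotonicity).** *Consider two executions of Ascend with the same $v$, $(x_i)$, $M$, $\varepsilon$, thresholds and competing bids. Suppose the second has weakly larger shill bids and a window weakly further left. Then each of its bids, and its output, is at most the corresponding one in the first.*

**Lemma 5 (Progress).** *Let reports be honest and set $\Delta_i=\max_{j\in G}u(v,x_j)-u(v,x_i)$. Outside one event of probability at most $T2^{-L}$, the following holds for every call whose recorded blocks are accurate and whose bids satisfy*
$$(x_j-x_i)F(x_i)\le\varepsilon(j-i)\qquad\text{for all } i<j.\tag{3}$$
*The quantities $\Delta_i$ of the bids played sum to $O(L^{14}M)$. If the call finishes, its output has $\Delta_\ell\le\varepsilon$.*

The full learner is specified in Appendix B. Each cell first uses wins and losses alone to estimate $U(v)$ roughly and to screen out bids whose gap is much larger than $H^{-1/2}$. It then calls Ascend on finer and finer grids. Each call uses a window of $\widetilde O(1/h)$ indices centered at the previous output.

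**Theorem 1 (Shill-proof learning).** *For every $H\in[\sqrt T,T^{2/3}]$ there is a shill-proof learner with honest regret $\widetilde O(H)$ and worst-case regret $\widetilde O(T/\sqrt H)$. In particular, there is a shill-proof learner with honest regret $\widetilde O(\sqrt T)$ and worst-case regret $\widetilde O(T^{3/4})$.*

Appendices C.2–C.4 prove Lemmas 4 and 5 and the theorem.

### 3.3. Dropping the incentive requirement

A learner that does not care about the auctioneer's revenue can explore more when reports look poor. It then attains both optimal rates.

**Theorem 2 (Robust learning).** *Suppose the values are i.i.d. from an unknown distribution, independently of the competing bids. There is a learner such that, for every $F$ and every shilling strategy,*
$$R_T\le\widetilde O\big(\sqrt T+\min\{C,T^{2/3}\}\big),\qquad C=\mathbb E\,\#\{t:p_t<b_t<s_t\}.$$

This learner is constructed in Appendix C.5.

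## 4. Lower Bound

The trade-off in Theorem 1 is optimal, even under a much weaker incentive requirement.

**Theorem 3 (The price of shill-proofness).** *Let $H\ge1$. Suppose a learner has honest regret at most $H$, and the strategy $s_t\equiv1$ has gain at most $H^{3/2}$ on every instance. Then its worst-case regret is at least $T/(8400\sqrt H)$.*

*Sketch of Proof.* Take an instance whose optimal bid is $0$, with a plateau of higher bids that are worse by $\varepsilon$. Under honest reports the learner visits the plateau at most $H/\varepsilon$ times. Masking the reports cannot make it visit much more often, since that would raise revenue. Some portion of width about $\varepsilon$ therefore receives only $O(H)$ bids. For $\varepsilon\asymp H^{-1/2}$, this is too few to notice a better bid hidden there.

Next, consider an auctioneer who may report any $o_t\in(p_t,1]$ after a loss, including a number below $b_t$.

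**Theorem 4 (Unrestricted lies).** *If a learner has honest regret at most $T^{2/3}/30000$, then on some instance such an auctioneer has gain at least $T/20$.*

*Sketch of Proof.* The auctioneer fabricates reports from a distribution whose optimal bid is high, while the true optimum is low and hidden. The learner cannot detect this, so it bids high. Under honest reports it would have found the low optimum.

Appendix D contains both proofs, which use only the constant value $v_t\equiv1$. The exponent $2/3$ in Theorem 4 is sharp, because a learner that ignores reports achieves regret $\widetilde O(T^{2/3})$ and concedes no gain.

**Corollary 5 (Trilemma).** *For i.i.d. values, any two of the following properties can be achieved together, but not all three:*

1. *honest regret $\widetilde O(\sqrt T)$;*
2. *worst-case regret $\widetilde O(T^{2/3})$;*
3. *shill-proofness.*

The three pairs come from Theorem 2 and the two endpoints of Theorem 1. Theorem 3 rules out the triple.

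## 5. Conclusion

Learning quickly from an auctioneer's reports does not require rewarding the auctioneer for inflating them. A bidder can make honesty optimal on its own, with no change to the mechanism and no model of the shill. Against an honest auctioneer this costs only logarithmic factors.

Those factors are large: our analysis gives $O(\sqrt T\log^{18}T)$, and the learner is not meant to be practical as it stands. Finding a simple shill-proof learner remains open. So does the case of several learning bidders, in which the competing bids themselves react to the reports.

## Appendix A. Proofs of Section 2

### A.1. Proof of Lemma 1

The case $\mu=0$ is trivial. Otherwise, the multiplicative Chernoff bound shows that the tail of $\bar Z$ beyond a level $a$, on either side of $\mu$, has probability at most $\exp(-n(a\ln(a/\mu)-a+\mu))$. Since $\ln y\ge1-1/y$,
$$a\ln(a/\mu)=2a\ln\sqrt{a/\mu}\ge2a-2\sqrt{a\mu}.$$
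Each tail is thus at most $\exp(-n(\sqrt a-\sqrt\mu)^2)$, which proves the first claim. Accuracy gives
$$\big(\sqrt\mu-2\sqrt{L/n}\big)_+^2\le \mathrm{lo}_n(\bar Z)\le\mu\le \mathrm{up}_n(\bar Z)\le\big(\sqrt\mu+2\sqrt{L/n}\big)^2,$$
and expanding the squares proves the second. ∎

### A.2. Proof of Lemma 2

The first count in the score is nonincreasing in each $s_t$, and equals $\#\{t\in B:x<b_t\le x'\}$ under honest reports. The second count does not involve reports. Apply Lemma 1 to the two frequencies, and use $v-x'\le1$ and $x'-x\le1$ to move these factors inside the square roots. ∎

## Appendix B. The Complete Shill-Proof Algorithm

Let $\zeta$ be the power of two in $(\tfrac12H^{-1/2},H^{-1/2}]$. Rounds are assigned to cells as in Section 3.1. A cell with $v=0$ always bids $0$, which has gap zero. Every other cell runs three phases on its own rounds.

**Phase 1: scale.** In each round, bid $v-2^{-j}$, with $j$ uniform among the integers satisfying $1/K\le2^{-j}\le v$. Count a reward of $2^{-j}$ for a win. Stop when the total reward reaches $4L$. If this takes $n$ rounds, set $\phi=L^2/n$.

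**Phase 2: screening.** A *piece* is a subset of $\mathcal X$ obtained by repeated halving into consecutive parts. For $x\in\mathcal X$ and $\alpha\in\{1/2,1/4,\dots,\zeta\}$, let $\widehat F_\alpha(x)$ be the win frequency over $\lceil L/\alpha^2\rceil$ rounds played at $x$ for this purpose. These estimates are shared by all cells. A cell that needs an unfinished estimate spends its rounds on it until it is finished.

A piece with extreme points $a\le b$ is *$\alpha$-flat* if
$$b-a\le\alpha\quad\text{and}\quad\widehat F_\alpha(b)-\widehat F_\alpha(a)\le3\alpha .$$
Start from the single piece $\mathcal X$. For $\alpha=1/2,1/4,\dots,\zeta$:

1. Halve the retained pieces that are not $\alpha$-flat, recursively, until all are. This terminates because singletons are flat.
2. Give each piece the estimate $(v-b)\widehat F_\alpha(b)$. Discard the pieces whose estimate is more than $10\alpha$ below the largest.

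Let $S$ be the set of retained bids below $v$. If $S$ is empty, bid $0$ from then on.

**Phase 3: epochs.** Let $M$ be the least power of two with $M\ge56L^2/h$. Since $h\ge1/K$, we have $\log_2M<L$. For $x\in S$ define
$$z(x)=\ln\frac v{v-x}\in[0,\ln K].$$
Set $y_0=\min S$. In epoch $r=0,1,\dots$, let $\varepsilon_r=2^{-r}$ and give each $x\in S$ the index
$$\iota_r(x)=\lfloor2\phi z(x)/\varepsilon_r\rfloor .$$
Let $\mathcal I=\iota_r(S)$, and let $x_i$ be the largest bid of index $i$. Call Ascend with accuracy $\varepsilon_r$ and window
$$W_r=\{\iota_r(y_r)-M/2,\dots,\iota_r(y_r)+M/2-1\}.$$
Its output is $y_{r+1}$.

## Appendix C. Proofs of Section 3

### C.1. Proof of Lemma 3

The function $U$ is convex with slopes in $[0,1]$. From $U(v\pm h)\ge u(v,x)\pm hF(x)$ we get
$$U(v)-U(v-h)-\mathrm{gap}(x)\le hF(x)\le U(v+h)-U(v)+\mathrm{gap}(x).\tag{4}$$
Applying (4) to $x$ and $x^*$ proves (b).

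The convex function $w\mapsto U(w)-u(w,x)$ equals $\mathrm{gap}(x)$ at $v$. By the left side of (4), it is at most $h\omega+2\,\mathrm{gap}(x)$ at $v+h$, and hence throughout the cell. Moreover $\max_pu(w,p)\le U(w)+1/K$. Indeed, a bid $p\ge w-1/K$ earns at most $1/K$, and any lower bid can be rounded up into $\mathcal X$ at a loss of at most $1/K$. This proves (a).

A cell of width $h<1$ is used only after its parent has received at least $\sqrt T/(2h)$ rounds. So $h\ge1/(2\sqrt T)\ge1/K$, and at most $4h\sqrt T$ cells of width $h$ are used. Each width thus contributes at most $4\sqrt T$ to the sum of $1/h$. The numbers $\omega$ of the cells of one width telescope to at most $1$. By the capacity constraint, that width contributes at most $\lceil\sqrt T\rceil$ to the sum of $h\omega$. There are at most $L$ widths, which proves (c). ∎

### C.2. Proof of Lemma 4

Use primes for the second execution. We prove by induction that the following holds before the first stage and after each stage.

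> (∗) Every block recorded by the primed execution with an anchor $a\ge\ell$ has been recorded by the unprimed execution with the same anchor.

**Consequences of (∗).** The sets $G$ and $G'$ agree on $[\ell,\max W']$. On this range, (∗) and Lemma 2 show that each primed edge weight is at most the unprimed one. Hence $D'\le D$ and $\underline\Delta'\le\underline\Delta$ there.

It follows that $\ell'\le\ell$. This is immediate if $\ell>\max W'$, and otherwise $\underline\Delta'(\ell)\le\underline\Delta(\ell)=0$. The maximum defining $\overline\Delta'(j)$ therefore ranges over at least the indices that define $\overline\Delta(j)$. We conclude that
$$\underline\Delta'(j)\le\underline\Delta(j)\le\overline\Delta(j)\le\overline\Delta'(j)\qquad\text{for } j\in G\cap[\ell,\max W'].\tag{5}$$

**One block of the next stage.** The unprimed execution bids at least $x_\ell$. If the primed execution discards the block, it bids $x_{\ell'}\le x_\ell$. If it records an anchor below $\ell$, it also bids less. In both cases (∗) places no requirement on the block.

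Suppose instead that it records an anchor $a\ge\ell$ from an interval $I$. Then
$$\min W\le\ell\le a\le\max I\le\max W'\le\max W .$$
So the unprimed execution gives the same block to $I$. We check that it makes the same move at each interval $J\ni a$ of the primed descent.

- *The primed move is to the right.* Some $j\in G'$ in the right half has $\overline\Delta'(j)\le\tau_r$. If $j\ge\ell$, then $\overline\Delta(j)\le\tau_r$ by (5). If $j<\ell$, then $\ell$ lies between $j$ and $a$, so $\ell\in J^+$, and $\overline\Delta(\ell)=0$. Either way the unprimed move is to the right.
- *The primed move is to the left.* The right half lies above $a\ge\ell\ge\ell'$, so $J^+$ is the same in both executions. By (5), $\underline\Delta(j)\ge\underline\Delta'(j)>\tau_r$ on $J^+$. The unprimed move is to the left.

Both descents end at $a$, and $\overline\Delta(a)\le\overline\Delta'(a)\le4L^2\theta$. So both executions bid $x_a$ and record the block.

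Since $\ell$ never decreases, (∗) holds after the stage. After the last stage it gives $\ell'\le\ell$, which orders the outputs. ∎

### C.3. Proof of Lemma 5

Let $\eta=1/(20L^2)$. When the recorded blocks are accurate, Lemma 2 gives
$$D(i,j)\le\Delta_i-\Delta_j\qquad(i\le j).\tag{V}$$
We show by induction that stage $\theta$ begins with
$$D(i,j)\ge\Delta_i-\Delta_j-\eta\max\{\theta,\Delta_i,\Delta_j\}\qquad(\ell\le i\le j).\tag{P}$$
This holds in the first stage, where $D\ge-1$ and $\eta\theta=2$. Consider a stage that begins with (V) and (P).

**Step 1: all bids are nearly optimal.** Let $\Delta_{i^*}=0$. By (V), $\underline\Delta(i^*)=0$, so $\ell\le i^*$. By (P),
$$0\ge D(\ell,i^*)\ge\Delta_\ell-\eta\max\{\theta,\Delta_\ell\},$$
which forces $\Delta_\ell\le\theta$. By (V), an anchor $a$ satisfies $\Delta_a-\Delta_\ell\le-D(\ell,a)\le\overline\Delta(a)\le4L^2\theta$. So every bid $x_i$ played in the stage has $\Delta_i\le5L^2\theta$.

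**Step 2: the required anchors are found.** Call an interval $I$ of the stage *useful* if there are $i,j\in G$ with
$$i\in I,\qquad i\ge\ell,\qquad j>\max I,\qquad \Delta_i,\Delta_j\le\theta .$$
Fix such $I,i,j$. For $k\in I\cap G$ with $k\ge\ell$, (P) gives
$$\overline\Delta(k)\le\Delta_k+\eta\max\{\theta,\Delta_k\},\qquad \underline\Delta(k)\ge D(k,j)\ge\Delta_k-\theta-\eta\max\{\theta,\Delta_k\}.\tag{6}$$
If $\underline\Delta(k)\le4L^2\theta$, the second inequality implies $\Delta_k\le6L^2\theta$. Subtracting the two inequalities then gives $\overline\Delta(k)\le\underline\Delta(k)+2\theta$.

All thresholds are at most $4L(m+1)\theta\le4L^2\theta$. An abort at step $r$ therefore requires
$$\tau_r<\min_{k\in J^+}\overline\Delta(k)\le\tau_r+2\theta .$$
Given the earlier thresholds, this has probability at most $2\theta/(4L\theta)=1/(2L)$. So a descent aborts with probability at most $1/2$, and all $L$ descents for $I$ abort with conditional probability at most $2^{-L}$.

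The exceptional event of the lemma is that this happens to some useful interval, in some stage that begins with (V) and (P). At most $T$ pairs of a stage and an interval are started over the whole horizon, so its probability is at most $T2^{-L}$. Assume it does not occur.

We claim that a descent that does not abort records an anchor $a\ge i$. Put $\tau_0=4L\theta$, so that $\tau_0\le\tau_1\le\cdots$. After $r$ steps, $J$ contains some $k\in G$ with $k\ge i$ and $\overline\Delta(k)\le\tau_r$. For $r=0$ take $k=i$, by (6). A move to the left keeps $k$, since $k$ would force a move to the right if it lay in the right half. A move to the right either keeps $k$ or supplies a larger index with the required bound. At the last step this proves the claim.

**Step 3: chaining.** Let $\ell\le i<j$ with $\Delta_i,\Delta_j\le\theta$. Let $I_d$ be the dyadic interval of scale $d$ containing $i$. Let $d^*$ be the largest $d\le m$ with $\max I_d<j$. For each $d\le d^*$ we have $\max I_d\in W$, and $I_d$ is useful. It therefore has a recorded anchor $a_d\in I_d$ with $a_d\ge i$. Set
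$$c_d=\min\{a_d,\dots,a_{d^*}\}\quad(0\le d\le d^*),\qquad c_{d^*+1}=j .$$
Then $i=c_0\le c_1\le\dots\le c_{d^*+1}=j$. For $d\le d^*$, the index $c_d$ lies in $I_d$ and has a recorded block of at least $N_d$ rounds.

We also have $c_{d+1}-c_d<2^{d+1}$. For $d<m$, both indices lie in $I_{d+1}$, by maximality of $d^*$ in the case $d=d^*$. For $d=m$, both lie in $W$.

Consider a link with $c_d<c_{d+1}$. By (3) and $\varepsilon\le\theta$, it has $A^-\le2^{d+1}\theta$. By (1) and Step 1, $A^+\le A^-+5L^2\theta$. Both are at most $7L^22^d\theta$. By Lemma 2, the score of the link falls short of the true utility difference by at most
$$8\sqrt{\frac{7L^32^d\theta}{N_d}}+\frac{4L}{N_d}\le\frac{\theta}{40L^3}=\frac{\eta\theta}{2L}.$$
There are at most $L$ links. Hence $D(i,j)\ge\Delta_i-\Delta_j-\eta\theta/2$ after the stage.

For pairs with $\max\{\Delta_i,\Delta_j\}>\theta$, condition (P) is unchanged when $\theta$ is halved. Since $D$ and $\ell$ only increase, (P) now holds with $\theta/2$. This completes the induction.

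**Conclusion.** By Step 1, a stage costs at most $5L^2\theta\cdot O(L^{11}M/\theta)=O(L^{13}M)$. A stage lasts at least $2/\theta$ rounds, so a call starts $O(L)$ stages. After the last stage, (P) holds with a parameter below $\varepsilon$, and the argument of Step 1 gives $\Delta_\ell\le\varepsilon$. ∎

### C.4. Proof of Theorem 1

**Shill-proofness.** Fix the seed, the values and the competing bids, and let $s_t\le s_t'$ for all $t$. The assignment of rounds to cells depends only on the values. Phases 1 and 2 use only the wins and losses of rounds spent in those phases. By induction on time, they occupy the same rounds, place the same bids, and produce the same $\phi$ and $S$ in both executions.

The epochs of a cell then occupy the same rounds and use the same grids, and $y_0'=y_0$. If $y_r'\le y_r$, then $W_r'$ lies weakly to the left of $W_r$. Lemma 4 orders the bids of epoch $r$ and gives $y_{r+1}'\le y_{r+1}$. Hence $p_t'\le p_t$ for all $t$. This argument uses no probabilistic assumption.

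**The good event.** Draw the Phase 1 exponent for every round in advance, and define the corresponding reward whether or not it is used. Let $\mathcal E$ be the event that:

- every run of consecutive rounds of a cell is an accurate block;
- in every cell, each initial average of the Phase 1 rewards is accurate;
- every finished estimate satisfies $|\widehat F_\alpha(x)-F(x)|\le\alpha$.

The rounds of each cell are deterministic. The samples of each $\widehat F_\alpha(x)$ are i.i.d., because rounds are allotted to it before their outcomes are seen. Lemma 1, Hoeffding's inequality and a union bound give
$$\mathbb P(\mathcal E^c)\le2e^{-L}(T^2K^2+T+KL)\le1/T.$$
This event and the exceptional event of Lemma 5 contribute $O(1)$ to the regret. Work on $\mathcal E$ from now on. In a cell with $v>0$, fix a bid $x^*\in\mathcal X\cap[0,v)$ of gap zero.

**Phase 1.** Choose $j$ with $2^{-j}\le v-x^*<2^{1-j}$. The bid $v-2^{-j}$ has utility at least $U(v)/2$, and there are at most $L/22$ exponents. So the mean reward $\mu$ lies in $[11U(v)/L,\,U(v)]$.

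After any number $n$ of rounds of this phase, the total reward is at most $4L+1$. Accuracy gives $n\mu\le(\sqrt{4L+1}+\sqrt L)^2\le11L$. The gaps in this phase therefore sum to at most $nU(v)\le L^2$. If the phase ends, accuracy also gives $n\mu\ge L$. Consequently
$$U(v)\le\phi\le L\,U(v).\tag{7}$$

**Phase 2.** Every $x$ in an $\alpha$-flat piece satisfies $|F(x)-\widehat F_\alpha(b)|\le4\alpha$. So $u(v,x)$ is within $5\alpha$ of the estimate of the piece. It follows that $x^*$ is never discarded, and that all bids retained at level $\alpha$ have gap at most $20\alpha$. In particular, the bids played at level $\alpha$ have gap at most $40\alpha$.

A piece that is split at a level $\alpha'\ge\alpha$ satisfies $b-a>\alpha$ or $F(b)-F(a)>\alpha$. At each depth there are at most $2/\alpha$ such pieces. Every piece examined at level $\alpha$ is $\mathcal X$ or a half of such a piece. All cells together thus need $O(L/\alpha)$ estimates at level $\alpha$. The gaps in Phase 2, over all cells, sum to
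$$\sum_{\alpha\ge\zeta}O\Big(\frac L\alpha\cdot\frac L{\alpha^2}\cdot\alpha\Big)=O(L^2H).$$

**Worst-case regret.** Whatever the reports are, every Phase 3 bid lies in $S$ and has gap at most $20\zeta$. By Lemma 3, which also bounds the number of cells by $O(L\sqrt T)$,
$$R_T=O\big(L^3\sqrt T+L^2H+T/\sqrt H\big).$$
This is $\widetilde O(T/\sqrt H)$ because $H\le T^{2/3}$.

**Phase 3 under honest reports.** For $x<x'$ in $S$, (7) gives
$$(x'-x)F(x)=\big(1-e^{z(x)-z(x')}\big)u(v,x)\le\phi\,\big(z(x')-z(x)\big).\tag{8}$$
In epoch $r$ we have $z(x_j)-z(x_i)\le(j-i+1)\varepsilon_r/(2\phi)$, so (3) holds. By (1) and (8), replacing a bid by the largest bid of the same index loses at most $\varepsilon_r/2$.

Let $\beta_r$ be the smallest gap among the bids $x_i$ with $i\in\mathcal I\cap W_r$. The last observation and Lemma 5 give
$$\beta_r\le\mathrm{gap}(y_r)+\varepsilon_r/2,\qquad \mathrm{gap}(y_{r+1})\le\beta_r+\varepsilon_r .\tag{9}$$
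If $\iota_r(x^*)\in W_r$, then $\beta_r\le\varepsilon_r/2$.

Suppose some window misses the index of $x^*$, and let $\rho$ be the first such epoch. We show that $\varepsilon_\rho\le h\omega$, so the accuracy already reached is as good as the error from rounding the value.

Put $\delta=\mathrm{gap}(y_\rho)$ and $Z=|z(y_\rho)-z(x^*)|$. We have $\delta\le3\varepsilon_\rho$, by (9) if $\rho\ge1$ and trivially if $\rho=0$. The two indices differ by at least $M/2$, so
$$\phi Z\ge\Big(\frac M2-1\Big)\frac{\varepsilon_\rho}2\ge\frac{M\varepsilon_\rho}8\ge\frac{7L^2\varepsilon_\rho}h .\tag{10}$$
Write $\{y_\rho,x^*\}=\{x,x'\}$ with $x<x'$. By Lemma 3(b),
$$\omega+\frac\delta h\ge(v-x')\big(F(x')-F(x)\big)=u(v,x')-e^{-Z}u(v,x)\ge(1-e^{-Z})U(v)-\delta .$$
Also $1-e^{-Z}\ge Z/(1+Z)\ge Z/L$. With (7) and $h\le1$, this gives
$$\phi Z\le L^2\big(\omega+2\delta/h\big)\le L^2\big(\omega+6\varepsilon_\rho/h\big).$$
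Comparison with (10) yields $\varepsilon_\rho\le h\omega$. Iterating (9), every $r\ge\rho$ then satisfies
$$\beta_r\le3\varepsilon_\rho+\frac32\sum_{r'\ge\rho}\varepsilon_{r'}=6\varepsilon_\rho\le6h\omega .$$

In all cases, therefore, $\beta_r\le\varepsilon_r/2+6h\omega$. Epoch $r$ lasts between $1/\varepsilon_r$ and $O(L^{11}M/\varepsilon_r)$ rounds, so a cell starts $O(L)$ epochs. By Lemma 5, its Phase 3 gaps sum to at most $O(L^{15}M)=O(L^{17}/h)$, plus $6h\omega$ for each round.

Summing over cells with Lemma 3, and adding Phases 1 and 2, the honest regret is
$$O\big(L^{18}\sqrt T+L^2H\big)=\widetilde O(H).\qquad∎$$

### C.5. Proof of Theorem 2

The learner plays $L^2$ batches of each length $n=1,2,4,\dots$, with a fixed randomized policy in each batch. Given the past, the bids of a batch are then i.i.d. and independent of its competing bids.

**A confidence band from one batch.** Sort the rounds of a batch $B$ by bid, breaking ties by time, to get $q_1\le\dots\le q_n$. For $j>n$, add fictitious won rounds with $q_j=1$. Put $f_j=F(q_j)$, and let $C_B$ count the falsified reports in the batch.

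For $0\le i<n$ and $r\in\{1,2,4,\dots,n\}$, let $m_r(i)$ be the average of $f_{i+r},\dots,f_{i+2r-1}$. Let $\widehat m_r(i)$ be the win frequency in those rounds. Then $m_1(i)=f_{i+1}$, and for $r<n$,
$$\delta_r(i):=m_{2r}(i)-m_r(i)=\frac1r\sum_{j=r}^{2r-1}\frac12\sum_{c\in\{0,1\}}\big(f_{i+2j+c}-f_{i+j}\big).$$
Define $\widehat\delta_r(i)$ by replacing each difference with the indicator that round $i+j$ was lost with a report of at most $q_{i+2j+c}$. With $r,R\le n$ ranging over powers of two, set
$$\overline f_{i+1}=\min_R\Big\{\mathrm{up}_R\big(\widehat m_R(i)\big)-\sum_{r<R}\mathrm{lo}_r\big(\widehat\delta_r(i)\big)\Big\}.$$
For integers $1\le R\le i\le n$, let $\pi_R(i)$ be the fraction of the rounds $i-R+1,\dots,i$ that were won or had a report of at most $q_i$. Set $\underline f_i=\max_{R\le i}\mathrm{lo}_R(\pi_R(i))$.

Conditionally on the bids, Lemma 1 applies to the honest-report versions of all these averages, and to the win frequency of every run of sorted rounds. With probability at least $1-1/T$, all of them are accurate in all batches. We work on this event. Shills only decrease $\widehat\delta_r$ and $\pi_R$, so $\underline f_i\le f_i\le\overline f_i$.

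We bound the total width in two ways.

- Take $R=n$ in $\overline f$. We have $\sum_i\delta_r(i)\le\sum_i(f_{i+4r}-f_{i+r})\le3r$, so Cauchy–Schwarz gives $\sum_i\sqrt{\delta_r(i)/r}\le\sqrt{3n}$. Each falsified report lowers $\sum_i\widehat\delta_r(i)$ by at most $1$. Since $\mathrm{lo}_r$ is 1-Lipschitz, Lemma 1 gives $\sum_i(\overline f_i-f_i)=\widetilde O(\sqrt n+C_B)$. Taking $R=i$ gives $f_i-\underline f_i\le4\sqrt{L/i}+C_B/i$, whose sum has the same order.
- Take a power of two $R_0\asymp n^{2/3}$ and use only the wins. Then $\overline f_i-f_i\le\widetilde O(R_0^{-1/2})+f_{i+2R_0}-f_i$. With $R=\min\{i,R_0\}$, we also have $f_i-\underline f_i\le4\sqrt{L/R}+f_i-f_{i-R+1}$. Both bounds sum to $\widetilde O(n^{2/3})$.

Extend the bounds monotonically by
$$\overline F_B(x)=\min\big(\{1\}\cup\{\overline f_i:q_i\ge x\}\big),\qquad \underline F_B(x)=\max\big(\{0\}\cup\{\underline f_i:q_i\le x\}\big).$$
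These are nondecreasing $[0,1]$-valued functions that enclose $F$. The mean of such a function under the bid distribution differs from its sample mean by at most the Kolmogorov distance between the two distributions. That distance exceeds $\lambda$ with probability at most $2e^{-2n\lambda^2}$ (Massart, 1990), so its expectation is $O(n^{-1/2})$.

Let $w_B$ be the mean of $\overline F_B-\underline F_B+1/K$ under the bid distribution, set to zero if accuracy fails in $B$. We have shown that
$$\mathbb E[n\,w_B]=\widetilde O\big(\sqrt n+\min\{\mathbb EC_B,\,n^{2/3}\}\big).\tag{11}$$

**The policy.** Let $[\underline F,\overline F]$ be the intersection of all earlier bands, initially $[0,1]$, and let $w=\max\{\overline F-\underline F,1/K\}$. For a value $v$, let $A(v)$ be the set of $x\in\mathcal X\cap[0,v]$ such that
$$(v-x)\overline F(x)\ge\max_{x'\in\mathcal X\cap[0,v]}(v-x')\underline F(x').$$
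Let $\alpha(v)$ be the least power of two that is at least $\max_{x\in A(v)}w(x)$. Bid uniformly from $Q(v)=\{x\in A(v):w(x)>\alpha(v)/2\}$, or bid $0$ if $A(v)$ is empty.

While the bands enclose $F$, the set $A(v)$ contains a grid optimum, and the bid has regret at most $2\alpha(v)+1/K$. Moreover $A(v)$, $w$ and $\alpha(v)$ only decrease over time.

Call a batch *productive for $v$* if afterwards at least half of $Q(v)$ has width at most $\alpha(v)/2$. Such a batch either lowers $\alpha(v)$ or at least halves $|Q(v)|$. The set $Q(v)$ only shrinks while $\alpha(v)$ is constant. So at most $(\log_22K)^2\le L^2/2$ batches are productive for $v$. After any other batch, the new width averages at least $\alpha(v)/4$ over $Q(v)$.

Let $\alpha_n$ be the function $\alpha$ after the last batch of length $n$. For each $v$, at least half of the $L^2$ batches of that length are unproductive. Averaging over the value distribution gives
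$$\frac{L^2}8\,\mathbb E_v[\alpha_n(v)]\le\sum_{|B|=n}w_B .$$
Apart from $1/K$ per round, the batches of length $2n$ thus have expected regret at most $32\sum_{|B|=n}\mathbb E[n\,w_B]$. The batches of length $1$ cost at most $L^2$, and failure of accuracy costs $O(1)$. Summing (11) over the $O(L^3)$ batches completes the proof. ∎

## Appendix D. Proofs of Section 4

### D.1. The instances

Let $v_t\equiv1$. For an integer $n\ge2$, set $\varepsilon=1/(100n)$ and $y_j=\frac14+\frac j{4n}$ for $1\le j\le n$. Start from the distribution on $\{0,y_1,\dots,y_n,\frac34,1\}$ with
$$F(0)=\tfrac15,\qquad F(y_j)=\frac1{5(1-y_j)},\qquad F(\tfrac34)=\tfrac45 .$$
Every support point below $1$ has utility $1/5$. We modify the distribution function at single support points.

- $F^-$ raises $F(0)$ by $\varepsilon$, so bid $0$ has utility $\frac15+\varepsilon$.
- $F^+$ raises $F(\frac34)$ by $4\varepsilon$, so bid $\frac34$ has utility $\frac15+\varepsilon$.
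- For $1\le a<n$, $F_a^\pm$ raises $F^\pm$ by $4\varepsilon$ on $I_a=[y_a,y_{a+1})$. This is valid because the atom at $y_{a+1}$ has mass at least $1/(20n)=5\varepsilon$.

Under $F_a^\pm$, the bid $y_a$ has utility at least $\frac15+2\varepsilon$. Every bid outside $I_a$ therefore has regret at least $\varepsilon$.

Let $N_a$ count the bids in $I_a$. Suppose that, given the bid and a loss, the report has the same law under $F^\pm$ and $F_a^\pm$. Then only wins and losses in $I_a$ distinguish the two transcript laws $\mathbb P$ and $\mathbb P_a$. On $I_a$ the two winning probabilities lie in $[\frac4{15},\frac25]$ and differ by $4\varepsilon$. The chain rule and the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_a)\le100\,\varepsilon^2\,\mathbb EN_a=\frac{\mathbb EN_a}{100n^2},\tag{12}$$
where the expectation is under $\mathbb P$.

Finally, for any $F$, the expected revenue of a round with bid $p$ is $\mathbb Eb_t+\psi(p)$, where $\psi(p)=\int_0^pF$.

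### D.2. Proof of Theorem 3

Take $n=\lceil20\sqrt H\rceil$. Under $F^-$, a bid $p$ has regret at least $\varepsilon p$, and $p/5\le\psi(p)\le p$. With honest reports this gives $\mathbb E\sum_t\psi(p_t)\le H/\varepsilon$. By the bound on the gain, under $F^-$ with $s_t\equiv1$,
$$\mathbb E\sum_t\psi(p_t)\le H/\varepsilon+H^{3/2}\le100nH+nH/20 .$$
Each bid in $\bigcup_aI_a$ contributes at least $1/20$ to this sum. So $\sum_a\mathbb EN_a\le2001nH$, and trivially $\sum_a\mathbb EN_a\le T$. Since $n\ge20$, the index $a$ minimizing $\mathbb EN_a$ satisfies
$$\mathbb EN_a\le\min\{2200H,\ T/19\}.$$

Now consider $F_a^-$ with $s_t\equiv1$. Every report equals $1$, so (12) applies and the divergence is at most $22H/n^2<1/8$. Markov's and Pinsker's inequalities give
$$\mathbb P_a(N_a>T/2)\le\frac2{19}+\frac14<\frac12 .$$
The regret on this instance is therefore at least $\varepsilon T/4=T/(400n)\ge T/(8400\sqrt H)$. ∎

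### D.3. Proof of Theorem 4

Take $n=\lceil T^{1/3}\rceil+1\le3T^{1/3}$. The honest regret is then at most $\varepsilon T/100$. Let $\mathbb P$ be the transcript law under $F^+$ with honest reports, and choose $a$ with $\mathbb EN_a\le T/(n-1)$. Under $F^+$, every bid below $3/4$ has regret at least $\varepsilon$. So the expected fraction of bids that are at least $3/4$ is at least $0.99$.

Let the true distribution be $F_a^+$, and define $\psi$ from it. Then $\psi(\frac12)\le0.2$ and $\psi(\frac34)=\psi(\frac12)+0.1$.

*Honest reporting.* The expected fraction of bids outside $I_a\subset[0,\frac12]$ is at most $0.01$. So the expected average of $\psi(p_t)$ is at most $\psi(\frac12)+0.01$.

*Lying.* After each loss, the auctioneer reports an independent draw from $F^+$ conditioned on exceeding $p_t$. Then (12) applies, and the divergence is at most $T/(100n^2(n-1))\le1/100$. By Pinsker's inequality, the transcript law is within $0.08$ of $\mathbb P$ in total variation. The expected fraction of bids that are at least $3/4$ is thus at least $0.91$. So the expected average of $\psi(p_t)$ is at least $0.91(\psi(\frac12)+0.1)$.

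The gain per round is at least $0.091-0.09\cdot0.2-0.01>1/20$. ∎
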